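\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{times}

\newcommand{\heading}[1]{\bigskip{\noindent\large\bf #1}}
\newcommand{\E}{{\rm E}}
\newcommand{\Prob}{{\rm P}}
\newcommand{\T}{^{\rm T}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}

\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}

\title{High Dimension and Adaptive Estimation in Single-index Regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine, up to a logarithmic factor, how many observations it costs not to know the link in a single-index regression with $p$ standard normal predictors and normal errors. The benchmark is the exact minimax risk for the coefficient vector when the link is known, averaged over sample sizes between $n$ and $2n$. For Lipschitz links whose least squares slope is bounded below by a positive constant, and for $3\le p=O(n)$, the cost is $\min\{n,(n/p)^{3/2}\}$. It therefore falls as the dimension grows. Adaptation that is uniform over these links is possible if and only if $p/n^{1/3}\to\infty$. When $p$ is proportional to $n$, the average cost is $O(\log^3 n)$ observations under the same slope condition, even for bounded links that are only measurable.
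\end{abstract}

\section{Introduction}
\subsection{Single-index Regressions}
In a single-index regression, a response $Y$ has conditional density $\eta(y|\beta\T x)$ given a predictor vector $X=x\in\real^p$. The unit vector $\beta$ is to be estimated, and $\eta$, which we call the link, is unknown. The standard example is $Y=g(\beta\T X)+\epsilon$. We ask what it is worth to know the link.

For fixed $p$ and a fixed regular link, Shao, Cook and Weisberg (2010) found that under the linearity condition this knowledge does not reduce the asymptotic variance. Ma and Zhu (2013) obtained the efficient score and an efficient estimate without that condition. Xu, Jia, Chen and Chen (2026) computed the variance inflation of a kernel likelihood estimate at given bandwidths, for normal predictors and smooth links.

When $p$ is proportional to the sample size $n$, Barbier, Krzakala, Macris, Miolane and Zdeborov\'a (2019) found the limiting Bayes error for a known link. Bellec (2022) and Sawaya, Uematsu and Imaizumi (2024) developed inference for an unknown link in the same regime. None of these results says how many further observations the best procedure needs in order to match an oracle who knows the link. We study this number, which Hodges and Lehmann (1970) called the deficiency, over the whole range $3\le p=O(n)$.

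\subsection{Linearity Condition}
For standardized predictors the linearity condition reads $\E(X|\beta\T X)=\beta\beta\T X$. As $\beta$ is unknown, we impose it in every direction, which amounts to a spherical distribution for $X$ (Eaton, 1986). Its best known consequence is that $\E(XY)$ is a multiple of $\beta$ (Li and Duan, 1989). We call the multiple the least squares slope, and we assume throughout that it is bounded below by a positive constant.

We apply the result of Li and Duan to the predictive distribution of a future observation. The least squares direction of the oracle's predictive distribution is exactly the oracle's minimax estimate. Hence anyone who predicts nearly as well as the oracle can estimate nearly as well. This lets us compare with the oracle's risk very precisely without having a formula for that risk.

\subsection{Adaptive Estimation}
Adaptation in the sense of Stein (1956) and Bickel (1982) is a limit statement for each fixed nuisance function. It need not be uniform (Klaassen, 1979; see also Ritov and Bickel, 1990). Under smoothness conditions its cost shows up in the second term of the risk. H\"ardle and Tsybakov (1993) and Mammen and Park (1997) computed such terms for particular estimates. Dalalyan, Golubev and Tsybakov (2006) found the minimax second term for a shift in white noise, and related it to the error in estimating the derivative of the nuisance function. In all of this work the dimension is fixed.

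We show that a growing dimension changes the answer. For normal predictors, normal errors and Lipschitz links, the deficiency, averaged over sample sizes between $n$ and $2n$, is of order $n$ when $p=O(n^{1/3})$. Beyond that point it is $o(n)$, and it equals $(n/p)^{3/2}$ up to a factor $\log^3n$. We know of no earlier result in which the cost of an unknown link decreases with the dimension.

The reason is that even the oracle cannot locate $\beta$ more closely than a multiple of $\sqrt{p/n}$. The oracle therefore sees the link only through a blur of this width, and the blurred link has about $\sqrt{n/p}$ effective parameters. We prove this in total variation, by a replacement argument of Lindeberg's type. Smoothing at the scale of the estimation error also appears in the work of Gupta, Lee, Price and Valiant (2022) on location with a known density. Our estimate uses the mixture over a net of Yang and Barron (1999), and our count of parameters is a version of the entropy bounds for normal mixtures of Ghosal and van der Vaart (2001).

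\section{Main Results}
Fix $L\ge2$, $0<c_0\le1/2$ and $\kappa\ge1$. Throughout,
\[ 3\le p\le\kappa n,\qquad \tau=\sqrt{p/n},\qquad \Theta=\{\beta\in\real^p:\|\beta\|=1\}. \]
The letters $c$ and $C$ denote positive constants that depend only on $L,c_0,\kappa$, and $n$ is larger than such a constant. The predictor has a known spherical distribution with covariance $I_p$, and $\E\exp\{(u\T X)^2/L^2\}\le e$ for $u\in\Theta$. By normal predictors we mean the special case $X\sim N(0,I_p)$. Write $T=\beta\T X$, let $Q_v$ be the projection orthogonal to a vector $v$, and let $\varphi$ be the standard normal density.

All links are required to satisfy the slope condition
\begin{equation}\label{eq:slope}
c_\eta=\E(TY)\ge c_0,
\end{equation}
which also fixes the sign of $\beta$. We use three classes of such links. In the first two, $\epsilon\sim N(0,1)$ is independent of everything else.
\begin{itemize}
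\item $\cG$: $Y=g(T)+\epsilon$, where $|g(0)|\le L$ and $|g(t)-g(t')|\le L|t-t'|$.
\item $\cH$: $Y=g(T,\xi)+\epsilon$, where $\xi$ is unobserved and independent of $X$, $g$ is measurable, $\E\exp\{g(0,\xi)^2/L^2\}\le e$, and
\[ |g(t,\xi)-g(t',\xi)|\le L(|t-t'|+\tau). \]
\item $\cB$: $Y=\pm1$, and $\Prob(Y=1|T=t)$ is any measurable function of $t$.
\end{itemize}
The class $\cH$ contains $\cG$. It allows heteroscedasticity, and an unknown sub-Gaussian error distribution that has a standard normal component. If $p\ge n/\kappa$, it contains every measurable $g$ with $|g|\le L/(2\sqrt\kappa)$ that satisfies (\ref{eq:slope}). For $\cB$, integrals over $y$ are sums.

An estimate $\hat\beta_m$ is a possibly randomized function of $m$ independent observations $D_m=(X_i,Y_i)_{i\le m}$, with values in $\Theta$. Its risk and the oracle's risk are
\[ R_m(\hat\beta,\eta)=\sup_{\beta\in\Theta}\E_{\beta,\eta}\|\hat\beta_m-\beta\|^2,\qquad R^*_m(\eta)=\inf_{\hat\beta}R_m(\hat\beta,\eta). \]
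The infimum includes estimates that use $\eta$, such as maximum likelihood. The deficiency $\Delta(\cF)$ of a class $\cF$ is the least integer $\Delta\ge0$ for which a single sequence of estimates satisfies
\begin{equation}\label{eq:def}
\sum_{m=n}^{2n-1}R_{m+\Delta}(\hat\beta,\eta)\le\sum_{m=n}^{2n-1}R^*_m(\eta)\qquad\mbox{for all }\eta\in\cF.
\end{equation}
Let $\Delta^+(\cF)$ be the least integer for which (\ref{eq:def}) can be made to hold term by term, so that $\Delta(\cF)\le\Delta^+(\cF)$. We say that uniform adaptation is possible over $\cF$ if $\Delta^+(\cF)=o(n)$.

We first describe the oracle. From now on $\beta$ is uniformly distributed on $\Theta$ unless it is conditioned on. For a given link put $\mu_m=\E(\beta|D_m)$, and let $\beta^*_m$ be the direction $\mu_m/\|\mu_m\|$. The direction of a zero vector is drawn uniformly.

\begin{lemma}\label{lem:oracle}
The estimate $\beta^*_m$ has risk $R^*_m(\eta)$, and every estimate satisfies
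\begin{equation}\label{eq:excess}
\E\|\hat\beta_m-\beta\|^2-R^*_m(\eta)=\E\big[\|\mu_m\|\,\|\hat\beta_m-\beta^*_m\|^2\big].
\end{equation}
Moreover, $\E(X_{m+1}Y_{m+1}|D_m)=c_\eta\mu_m$.
\end{lemma}

\begin{proof}
The posterior expected loss of $a\in\Theta$ is
\[ 2-2a\T\mu_m=2-2\|\mu_m\|+\|\mu_m\|\,\|a-\beta^*_m\|^2. \]
So $\beta^*_m$ is a Bayes estimate. It is equivariant under rotations, hence has constant risk and is minimax. This gives (\ref{eq:excess}). By the linearity condition, $\E(XY|\beta)=c_\eta\beta$. The last claim follows because the observations are independent given $\beta$.
\end{proof}

The lemma suggests an estimate for an unknown link. Take a finite set $\cN$ of links, give them equal prior weights, and use the least squares direction of the resulting predictive distribution:
\begin{equation}\label{eq:est}
\hat\beta_m=\mbox{direction of }\ \sum_{\eta\in\cN}c_\eta\int_\Theta b\prod_{i=1}^m\eta(Y_i|b\T X_i)\,db.
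\end{equation}
This estimate underlies the upper bounds below. The sets $\cN$ are constructed in the Appendix, where all the theorems are proved.

\begin{theorem}\label{thm:price}
Assume normal predictors. For every class $\cF$ with $\cG\subset\cF\subset\cH$,
\[ c\min\{n,(n/p)^{3/2}\}\ \le\ 1+\Delta(\cF)\ \le\ C\min\{n,(n/p)^{3/2}\log^3n\}. \]
If $p\ge n/\kappa$, then $\Delta(\cH)\le C\log^3n$ and $\Delta(\cB)\le C\log^2n$.
\end{theorem}

The threshold for uniform adaptation involves neither logarithms nor averaging.

\begin{theorem}\label{thm:threshold}
Assume normal predictors, and let $n\to\infty$ with $3\le p=p_n\le\kappa n$. Uniform adaptation over $\cG$ is possible if and only if
\[ p/n^{1/3}\to\infty. \]
The condition is sufficient for all the sub-Gaussian spherical predictors described above, and for these $\Delta^+(\cG)\le Cn(n^{1/3}/p)^{1/2}$.
\end{theorem}

The negative part does not conflict with Shao, Cook and Weisberg (2010), who hold the link fixed as $n$ grows. Both theorems follow from bounds on the excess risk. We state the upper bound for three cases, each with its own complexity $J$:
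\begin{center}
\begin{tabular}{lll}
(I) & $\cF=\cG$, spherical predictors, & $J=n^{1/3}$;\\
(II) & $\cF=\cH$, normal predictors, & $J=\sqrt{n/p}\,\log^3n$;\\
(III) & $\cF=\cB$, normal predictors, $p\ge n/\kappa$, & $J=\log^2n$.
\end{tabular}
\end{center}

\begin{theorem}\label{thm:risk}
{\rm (a)} In each of the cases {\rm (I)--(III)} there is a sequence of estimates such that
\[ \sup_{\eta\in\cF}\ \sum_{m=n}^{4n}\{R_m(\hat\beta,\eta)-R^*_m(\eta)\}\le CJ. \]
{\rm (b)} Assume normal predictors. There is a constant $c_*>0$ such that, if $p\le c_*n$, some prior $\Pi$ on $\cG$ satisfies
\[ \int\{R_m(\hat\beta,\eta)-R^*_m(\eta)\}\,\Pi(d\eta)\ge c\min\Big\{\frac pn,\frac1{\sqrt{np}}\Big\} \]
for every $m$ with $n\le m\le4n$ and every estimate.
\end{theorem}

For an integer $s\ge1$, the links used in (b) have their first $s$ derivatives bounded by a constant depending only on $s$, once $p\ge n^{(2s-1)/(2s+1)}$. In that range, assuming this much smoothness improves the deficiency by at most a logarithmic factor.

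The last theorem explains cases (II) and (III). Let $M_\eta$ be the joint distribution of $5n$ observations when $\beta$ is uniform. For $0<\theta\le1/2$, $\rho=\sqrt{1-\theta^2}$ and $Z\sim N(0,1)$, define the blurred link and a norm by
\[ \tilde\eta(y|t)=\E\,\eta(y|\rho t+\theta Z),\qquad \|f\|_*^2=\iint f(y|t)^2\varphi(t)\,dt\,dy. \]

\begin{theorem}\label{thm:blur}
In cases {\rm (II)} and {\rm (III)} there is a constant $c_1>0$ such that, with $\theta=c_1\tau$,
\begin{equation}\label{eq:blur}
\|M_\eta-M_{\eta'}\|_1\le Cn^{3/2}\big(\|\tilde\eta-\tilde\eta'\|_*+e^{-cp}\big)\qquad\mbox{for all }\eta,\eta'\in\cF.
\end{equation}
If $p\ge n^{1/3}$, there is a set $\cN\subset\cF$ with $\log|\cN|\le CJ$ such that every $\eta\in\cF$ has an $\eta'\in\cN$ with $\|M_\eta-M_{\eta'}\|_1\le Cn^{-3/2}$.
\end{theorem}

\section{Discussion}
Shao, Cook and Weisberg proposed that the linearity condition can stand in for knowledge of the link. For normal predictors and errors, and Lipschitz links satisfying (\ref{eq:slope}), we have measured how well it does so. With few predictors, the worst case requires a fixed fraction of additional data. Past $p=n^{1/3}$ this fraction vanishes. In proportional dimension the whole link is worth, on average, at most a power of $\log n$ observations.

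Several questions remain. We have not determined the exact power of the logarithm in Theorem~\ref{thm:price}. That theorem averages over sample sizes. Without averaging we prove only $\Delta^+\le Cn\sqrt{J/p}$, which is $O(\sqrt n\log^{3/2}n)$ for $\cH$ in proportional dimension. Condition (\ref{eq:slope}) excludes symmetric links. We do not claim that (\ref{eq:est}) can be computed quickly. Finally, we do not know how much of this survives when the linearity condition fails.

\newpage
\heading{Appendix}

In all three classes $Y$ is sub-Gaussian, uniformly in the link. Therefore
\begin{equation}\label{eq:mom}
\E[(u\T X)^2Y^2]\le C\quad(u\in\Theta),\qquad \E\|XY\|^4\le Cp^2.
\end{equation}
Let $\bX$ be the $m\times p$ design matrix and $\bY$ the vector of responses. By Vershynin (2018, Theorem 4.6.1), for every $z\ge0$, with probability at least $1-2e^{-z^2}$,
\begin{equation}\label{eq:rm}
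\sup_{u\in\Theta}\big|\,\|\bX u\|-\sqrt m\,\big|\le C(\sqrt p+z).
\end{equation}
We also use the fact that the directions of $v$ and $w\ne0$ are at most $2\|v-w\|/\|w\|$ apart. The next two lemmas hold in each of the cases (I)--(III).

\begin{lemma}\label{lem:anti}
There is a constant $c_1>0$, with $\theta=c_1\tau\le1/2$, for which the following holds. Suppose that $m\le5n$ observations share the vector $\beta$ but may have different links from $\cF$. Then every estimate $a$ satisfies
\[ \Prob(|a\T\beta|>1-\theta^2)\le2e^{-p}. \]
\end{lemma}

\begin{proof}
Let $r=\min(\tau,1)$, so that $r\ge\tau/\sqrt\kappa$. Draw $b$ uniformly from the cap $\{b\in\Theta:\|b-\beta\|\le r\}$. Given $b$, the vector $\beta$ is uniform on the cap of radius $r$ about $b$. By (\ref{eq:rm}), the operator norm satisfies $\|\bX\|^2\le Cn$ outside an event of probability $e^{-p}$. Condition on such an $\bX$, on $b$, and on the $\xi_i$.

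In cases (I) and (II), take as reference distribution the law of $\bY$ with coefficient vector $b$. The likelihood ratio for a vector $\beta$ in the cap has second moment
\[ \exp\sum_i\{g_i(\beta\T X_i,\xi_i)-g_i(b\T X_i,\xi_i)\}^2\le\exp\{2L^2(Cnr^2+5n\tau^2)\}\le e^{Cp} \]
under the reference distribution. In case (III), take independent fair signs as reference. The second moment is then at most $2^{5n}\le e^{Cp}$.

The event in the lemma says that $\beta$ is within $\sqrt2\,\theta$ of $a$ or $-a$. If $\bY$ is drawn from the reference distribution, then $a$ is independent of $\beta$. Comparing areas of caps, the event then has probability at most $2(C\theta/r)^{p-1}$. By the Cauchy--Schwarz inequality its true probability is at most $\{2e^{Cp}(C\theta/r)^{p-1}\}^{1/2}$. This is less than $e^{-p}$ if $c_1$ is small.
\end{proof}

\begin{lemma}\label{lem:value}
The direction $b_m$ of $\sum_{i\le m}X_iY_i$ has risk at most $Cp/m$, for every $m$. There is a constant $c_2>0$ such that, for $n\le m\le4n$,
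\[ R^*_m(\eta)\ge\frac{cp}n,\qquad R^*_m(\eta)-R^*_{m+1}(\eta)\ge\frac{cp}{n^2},\qquad \Prob(\|\mu_m\|<c_2)\le\frac Cn. \]
\end{lemma}

\begin{proof}
Given $\beta$, the vectors $\zeta_i=X_iY_i-c_\eta\beta$ are independent and centered, with covariance $\Sigma\le CI_p$. Their mean $\bar\zeta$ has $\E\|\bar\zeta\|^2\le Cp/m$, and $\|b_m-\beta\|\le2\|\bar\zeta\|/c_0$. This proves the first claim.

Put $q=\beta\T\beta^*_m$. By Lemma~\ref{lem:anti}, $|q|\le1-\theta^2$ with probability at least $1/2$. Hence $R^*_m\ge\theta^2$ and $\E(1-q^2)\ge\theta^2/2$. For $s>0$ let
\[ v=\beta^*_m+(s/c_\eta)Q_{\beta^*_m}X_{m+1}Y_{m+1}. \]
Since $\|v\|\ge1$, we have $\beta\T v/\|v\|\ge\beta\T v-(\|v\|^2-1)/2$. The right side has expectation at least $\E q+s\theta^2/2-Cs^2p$. With $s=\theta^2/(4Cp)$ this exceeds $\E q$ by $\theta^4/(16Cp)=cp/n^2$. As $R^*_{m+1}$ is the Bayes risk, the second inequality follows.

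By (\ref{eq:mom}), the variance of $\|\bar\zeta\|^2$ given $\beta$ is at most
\[ m^{-3}\E\|\zeta_1\|^4+2m^{-2}\,{\rm tr}(\Sigma^2)\le C/n, \]
and that of $\beta\T\bar\zeta$ is at most $C/n$. So outside an event $\Omega$ of probability $C/n$ we have $\|\bar\zeta\|\le C$ and $|\beta\T\bar\zeta|\le c_0/2$, and hence $b_m\T\beta\ge2c_2$ for a constant $0<c_2\le1/2$. It follows that $\|\mu_m\|\ge b_m\T\mu_m\ge2c_2-2\Prob(\Omega|D_m)$. Markov's inequality gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blur}]
Take $\theta$ from Lemma~\ref{lem:anti} and put $f=\eta-\eta'$. Pass from $M_\eta$ to $M_{\eta'}$ by changing the link of one observation at a time. At a given step, the other observations have the same joint law before and after the change. Let $\langle\cdot\rangle$ denote the posterior average over $\beta$ given those observations. The $L^1$ distance across the step is
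\[ \E\int|\langle f(y|\beta\T X)\rangle|\,dy, \]
where $X$ is independent of the other observations. The range $|y|>n$ contributes at most $Ce^{-cn}$. The remaining range contributes at most $(2nW)^{1/2}$, where $W=\E\int\langle f(y|\beta\T X)\rangle^2dy$.

Expand $f(y|t)=\sum_jf_j(y)H_j(t)$ in orthonormal Hermite polynomials, and put $w_j=\int f_j^2\,dy$. Since $\int\eta^2dy\le1$, we have $\sum w_j\le2$. If $b,b'\in\Theta$, then $\E[H_i(b\T X)H_j(b'^{\rm T}X)]$ equals $(b\T b')^j$ for $i=j$ and vanishes otherwise. Also, blurring multiplies $H_j$ by $\rho^j$. Thus
\[ W=\E\sum_jw_jq^j,\qquad \|\tilde\eta-\tilde\eta'\|_*^2=\sum_jw_j\rho^{2j}, \]
where $q$ is the inner product of two independent posterior draws. This has the same law as the inner product of the true $\beta$ with one posterior draw, and a posterior draw is an estimate. Lemma~\ref{lem:anti} gives $\Prob(|q|>\rho^2)\le2e^{-p}$. Therefore $W\le\|\tilde\eta-\tilde\eta'\|_*^2+4e^{-p}$. Summing over the $5n$ steps proves (\ref{eq:blur}).

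It remains to find an $n^{-3}$-net for the blurred links. Put $K=\sqrt{20\log n}$. For $B\ge K$ and $|a|\le B$, Poisson summation gives
\[ \sum_{j\in\mathbb Z}\varphi(x-a+4Bj)=\frac1{4B}\sum_{\omega\in(\pi/2B)\mathbb Z}e^{-\omega^2/2}\cos\{\omega(x-a)\}. \]
Keep the terms with $|\omega|\le K$ on the right, and set the result to zero for $|x|>2B$. This approximates $\varphi(x-a)$ within $Ce^{-K^2/2}$ uniformly, and within $C\sqrt Be^{-K^2/2}$ in $L^2(dx)$. The approximation lies in a linear space of dimension at most $CBK$ that does not depend on $a$.

In case (II),
\[ \tilde\eta(y|t)=\E_\xi\int\frac1\theta\,\varphi\Big(\frac{\rho t-s}\theta\Big)\varphi\{y-g(s,\xi)\}\,ds. \]
Discard the part where $|s|>K$ or $|g(0,\xi)|>LK$. This part takes values in $[0,1]$ and has integral at most $Ce^{-K^2/2}$ against $\varphi(t)\,dt\,dy$, so its norm is at most $Cn^{-5}$. In what remains, $|g(s,\xi)|\le CK$. Approximate the first factor uniformly with $B=K/\theta$, and the second in $L^2(dy)$ with $B=CK$. Because $1/\theta\le C\sqrt n$, every $\tilde\eta$ lies within $Cn^{-4}$ of one linear space of dimension $d\le CK^4/\theta$. In case (III) only the first factor needs approximating, and $d\le CK^2/\theta\le C\log n$.

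Since $\|\tilde\eta\|_*\le1$, a volume argument divides $\cF$ into at most $(Cn^3)^d$ sets, in each of which the blurred links are within $n^{-3}$ of each other. Form $\cN$ by taking one link from each set. Then $\log|\cN|\le CJ$, and (\ref{eq:blur}) gives the stated accuracy when $p\ge n^{1/3}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}(a)]
If $p<n^{1/3}$, we are in case (I) or (II) and $p\le J$, so the estimate $b_m$ of Lemma~\ref{lem:value} suffices. Assume that $p\ge n^{1/3}$. We use (\ref{eq:est}), with $\cN\subset\cF$ chosen below.

Let $\bar M$ be the average of the $M_{\eta'}$, $\eta'\in\cN$. Let $\pi_{\eta,m}$ and $\bar\pi_m$ be the conditional laws of $(X_{m+1},Y_{m+1})$ given $D_m$ under $M_\eta$ and $\bar M$. Where $D_m$ has density zero, use the unconditional law. Then $\hat\beta_m$ is the direction of $\nu_m=\int xy\,d\bar\pi_m$. Write $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This is at most $\|P-P'\|_1$ and at most the Kullback--Leibler divergence ${\rm KL}(P,P')$. Lemma~\ref{lem:oracle}, the Cauchy--Schwarz inequality and (\ref{eq:mom}) give
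\[ \|\nu_m-c_\eta\mu_m\|=\sup_{u\in\Theta}\int(u\T x)y\,d(\bar\pi_m-\pi_{\eta,m})\le Ch(\pi_{\eta,m},\bar\pi_m). \]
The estimate is equivariant, so its risk does not depend on $\beta$. Apply (\ref{eq:excess}), and use Lemma~\ref{lem:value} on the event $\|\mu_m\|<c_2$. We obtain
\[ R_m(\hat\beta,\eta)-R^*_m(\eta)\le C\,\E_\eta h^2(\pi_{\eta,m},\bar\pi_m)+C/n. \]
It is now enough to prove that
\[ S(\eta):=\sum_{m<5n}\E_\eta h^2(\pi_{\eta,m},\bar\pi_m)\le CJ. \]
By the chain rule for the divergence, for every $\eta'\in\cN$,
\begin{equation}\label{eq:chain}
S(\eta)\le{\rm KL}(M_\eta,\bar M)\le\log|\cN|+{\rm KL}(M_\eta,M_{\eta'}).
\end{equation}

In case (I), the functions $g$ can be covered on $[j,j+1]$ to uniform accuracy $r(1+|j|)^3$ by a set of log cardinality at most $C/\{r(1+|j|)^2\}$. Combining these covers over $j\in\mathbb Z$ shows that $\cG$ has a $Cr$-net in $L^2$ of the law of $T$, with log cardinality at most $C/r$. Let $\cN$ be this net for $r=n^{-1/3}$. If $g_1$ is the member nearest to $g$ and $\eta'$ is its link, convexity gives
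\[ {\rm KL}(M_\eta,M_{\eta'})\le\tfrac{5n}2\,\E\{g(T)-g_1(T)\}^2\le Cn^{1/3}. \]
So (\ref{eq:chain}) gives $S(\eta)\le CJ$.

In cases (II) and (III), take $\cN$ and $\eta'$ from Theorem~\ref{thm:blur}, and put $r=\|M_\eta-M_{\eta'}\|_1\le Cn^{-3/2}$. Then
\begin{align*}
\E_\eta h^2(\pi_{\eta,m},\pi_{\eta',m})&\le\E_\eta\|\pi_{\eta,m}-\pi_{\eta',m}\|_1\le2r,\\
\E_\eta h^2(\pi_{\eta',m},\bar\pi_m)&\le\E_{\eta'}h^2(\pi_{\eta',m},\bar\pi_m)+2r.
\end{align*}
By (\ref{eq:chain}), $S(\eta')\le\log|\cN|$. Hence $S(\eta)\le2\log|\cN|+Cnr\le CJ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}(b)]
Fix a smooth function $\psi\not\equiv0$ with support in $(0,1)$ and integral zero. For a small constant $\gamma\in(0,1)$ put
\[ k=\big\lfloor\gamma\min\{n^{1/3},\sqrt{n/p}\}\big\rfloor,\qquad \alpha=\sqrt{k/n},\qquad V=pk^3. \]
We choose $\gamma$ first and $c_*$ afterwards. Until the last line of the proof, constants do not depend on $\gamma$, and $o(\cdot)$ refers to $c_*\to0$ with $\gamma$ fixed. In this limit $k\to\infty$, and $V\ge c\gamma^3n$.

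The prior $\Pi$ is the law of
\[ g(t)=t+\delta(t),\qquad \delta=\sum_{j=1}^k\sigma_j\psi_j,\qquad \psi_j(t)=\alpha\psi(kt-j+1), \]
where the $\sigma_j$ are independent fair signs. The $s$th derivative of $\delta$ is bounded by $\alpha k^s\sup|\psi^{(s)}|$, which justifies the remark after the theorem. In particular $|\delta'|\le C\gamma^{3/2}\le1/2$. Thus $g\in\cG$, because $c_\eta=\E g'(T)\ge1/2$.

Fix $m$ and an estimate $a$, and include its randomization in the data $D$. Expectations now also average over $\sigma$. Let $\langle\cdot\rangle$ denote conditional expectation given $(D,\sigma)$, so that $\mu=\langle\beta\rangle$ is the oracle's posterior mean. By (\ref{eq:excess}) we need a lower bound on
\[ U=\E[\|\mu\|\,\|a-\beta_m^*\|^2]. \]
We may assume that $U\le p/n$. Then $\E\|a-\beta\|^2\le Cp/n$ by Lemma~\ref{lem:value}.

\medskip\noindent{\it An identity for the oracle.}
Let $\ell(b)=-\frac12\sum_i\{Y_i-g(b\T X_i)\}^2$. Integration by parts on the sphere gives $\int_\Theta Q_b\nabla F(b)\,db=(p-1)\int_\Theta bF(b)\,db$ for smooth $F$. With $F=e^\ell$ this is $\langle Q_\beta\nabla\ell(\beta)\rangle=(p-1)\mu$. Define
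\begin{align*}
A&=\sum_iX_i(Y_i-T_i)\delta'(T_i),& G&=\sum_iX_i\delta(T_i)\{1+\delta'(T_i)\},\\
\lambda&=\beta\T\nabla\ell(\beta)=\sum_iT_i\epsilon_ig'(T_i),& \Gamma&=\bX\T\bX+(p-1)I_p.
\end{align*}
Then $\nabla\ell(\beta)=\bX\T(\bY-\bX\beta)+A-G$. Let $P=Q_{\Gamma a}$, a projection of rank $p-1$ that depends only on $D$. The identity yields
\begin{equation}\label{eq:identity}
P\Gamma\mu=P(\bX\T\bY+A)+P(\langle A\rangle-A)-P\langle G\rangle-\langle\lambda P\beta\rangle.
\end{equation}
We show that the first term on the right is large and the other three are small.

\medskip\noindent{\it The first term.}
The $\psi_j$ have disjoint supports. So given $(D,\beta)$ the signs are independent, with variances
\[ v_j=\cosh^{-2}\Lambda_j,\qquad \Lambda_j=\sum_i(Y_i-T_i)\psi_j(T_i). \]
Also $A=\sum_j\sigma_jA_j$, where $A_j=\sum_iX_i(Y_i-T_i)\psi_j'(T_i)$ is a function of $(D,\beta)$. Hence
\[ \E\|P(\bX\T\bY+A)\|^2\ge\E\sum_jv_j\|PA_j\|^2. \]
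Given $\beta$ and all the $(T_i,Y_i)$, the vectors $Q_\beta A_j$ are independent $N(0,s_j^2Q_\beta)$, where $s_j^2=\sum_i(Y_i-T_i)^2\psi_j'(T_i)^2$. Each $T_i$ has a density bounded above and below on $[0,1]$, and $Y_i-T_i=\epsilon_i+\delta(T_i)$. Therefore, given $\sigma$,
\[ \E\Lambda_j^2\le C,\qquad \E s_j^2\ge ck^2,\qquad {\rm var}(s_j^2)\le Ck^5/n=o(k^4). \]
By Chebyshev's inequality, $v_js_j^2\ge ck^2$ with probability at least $3/4$.

Divide the indices into $\lfloor k/2\rfloor$ disjoint pairs $(j,j')$. With probability at least $1/2$ the last inequality holds for both members of a given pair. On that event let $B$ be the $p\times2$ matrix with columns $A_j/s_j$ and $A_{j'}/s_{j'}$. Since $P$ removes only one direction, ${\rm tr}(B\T PB)$ is at least the smaller eigenvalue of $B\T B$, and so at least that of $B\T Q_\beta B$. The last matrix is conditionally Wishart with $p-1\ge2$ degrees of freedom. Its smaller eigenvalue has mean at least $cp$, because the mean is positive for each $p$ and the eigenvalue divided by $p$ tends to one in probability. Summing over the pairs, we find a constant $c_3>0$ with
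\begin{equation}\label{eq:main}
\E\|P(\bX\T\bY+A)\|^2\ge c_3V.
\end{equation}

\medskip\noindent{\it The second term.}
Conditional expectation is the best predictor, so $\E\|A-\langle A\rangle\|^2\le\E\|A-\hat A\|^2$ for any function $\hat A$ of $(D,\sigma)$. Split the sample into two halves. Obtain $\hat A$ from $A$ by replacing $\beta$, in the terms from each half, with the direction $b$ of Lemma~\ref{lem:value} computed from the other half.

Consider one half and condition on $(b,\beta,\sigma)$. Put $r=\|b-\beta\|$ and $t=b\T X$. The terms of $\hat A-A$ from this half are independent copies of
\[ \zeta=X\{\epsilon+\delta(T)\}\{\delta'(t)-\delta'(T)\}+XX\T(\beta-b)\,\delta'(t). \]
The bounds on the derivatives of $\delta$ give $\E\|\zeta\|^2\le Cp\alpha^2k^4r^2$. The mean of the first part of $\zeta$ has norm at most $C\alpha^2k^2r$, since $\epsilon$ is centered. For the second part,
\[ \E[XX\T\delta'(t)]=\E[\delta'(t)]\,Q_b+\E[t^2\delta'(t)]\,bb\T, \]
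and both scalar factors are at most $C\alpha$ in absolute value, by integration by parts. As $\E r^2\le Cp/n$,
\begin{align*}
\E\|A-\langle A\rangle\|^2&\le C(np\alpha^2k^4+n^2\alpha^4k^4+n^2\alpha^2)\,p/n\\
&=CV\Big(\frac{pk^2}n+\frac{k^3}n+\frac1{k^2}\Big)\le C\gamma^2V+o(V).
\end{align*}

\medskip\noindent{\it The third term.}
Given $(\beta,\sigma)$, each summand of $G$ has mean $\beta\,\E[T\delta(T)+T\delta(T)\delta'(T)]$. The function $\delta$ has a primitive that is supported in $[0,1]$ and bounded by $C\alpha/k$, and $\delta\delta'$ has the primitive $\delta^2/2$. Integration by parts bounds the norm of the mean by $C(\alpha/k+\alpha^2)$. Thus
\[ \E\|\langle G\rangle\|^2\le\E\|G\|^2\le Cnp\alpha^2+Cn^2(\alpha/k+\alpha^2)^2\le C(pk+n/k+k^2)=o(V). \]

\medskip\noindent{\it The fourth term.}
Since $P\Gamma a=0$, we have $\|P\beta\|\le\|\beta-a\|+\|I_p-\Gamma/m\|$. With (\ref{eq:rm}) this gives $\E\|P\beta\|^2\le Cp/n$. Given $(\beta,\sigma)$, the variable $\lambda$ is a sum of independent centered terms, so $\E\lambda^4\le Cn^2$. Using $\|P\beta\|\le1$,
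\[ \E\|\langle\lambda P\beta\rangle\|^2\le(\E\lambda^4)^{1/2}(\E\|P\beta\|^2)^{1/2}\le Cn\sqrt{p/n}=o(V). \]

\medskip
Now choose $\gamma$, and then $c_*$, so small that (\ref{eq:identity}) and (\ref{eq:main}) give $\E\|P\Gamma\mu\|^2\ge c_3V/4$. On the other hand $P\Gamma\mu=\|\mu\|P\Gamma(\beta_m^*-a)$ and $\|\mu\|\le1$. By (\ref{eq:rm}),
\[ \E\|P\Gamma\mu\|^2\le C^2n^2U+4\E\big[\|\Gamma\|^21_{\|\Gamma\|>Cn}\big]\le C^2n^2U+o(V). \]
Hence $U\ge cV/n^2\ge c\gamma^3\min\{p/n,(np)^{-1/2}\}$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:price} and~\ref{thm:threshold}]
We first show that in cases (I)--(III),
\begin{equation}\label{eq:upper}
\Delta(\cF)\le Cn\min\{1,J/p\},\qquad \Delta^+(\cF)\le Cn\min\{1,\sqrt{J/p}\}.
\end{equation}
By Lemma~\ref{lem:value}, the risk of $b_{m+\Delta}$ is at most $Cp/\Delta$. This is below $R^*_m(\eta)$ for all $n\le m<2n$ once $\Delta$ is a large multiple of $n$. Thus $\Delta(\cF)\le\Delta^+(\cF)\le Cn$, and we may assume that $J/p$ is smaller than any given constant.

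For $\Delta\le n$, Theorem~\ref{thm:risk}(a) and Lemma~\ref{lem:value} give
\[ \sum_{m=n}^{2n-1}R_{m+\Delta}(\hat\beta,\eta)\le\sum_{m=n}^{2n-1}R^*_{m+\Delta}(\eta)+CJ\le\sum_{m=n}^{2n-1}R^*_m(\eta)-\frac{c\Delta p}n+CJ. \]
So (\ref{eq:def}) holds when $\Delta$ is a large multiple of $nJ/p$.

Next let $1\le w\le n$ and $n\le m<2n$. Given $m+2w$ observations, draw $m'$ uniformly from $\{m+w,\dots,m+2w-1\}$ and report $\hat\beta_{m'}$. The risk is at most
\[ R^*_{m+w}(\eta)+CJ/w\le R^*_m(\eta)-cwp/n^2+CJ/w. \]
This is at most $R^*_m(\eta)$ when $w$ is a large multiple of $n\sqrt{J/p}$. We have proved (\ref{eq:upper}), and with it all the upper bounds in the two theorems.

For the lower bound in Theorem~\ref{thm:price} it suffices to treat $\cG$. The bound is trivial if $p>c_*n$ or if $\Delta=\Delta(\cG)$ exceeds $n$. Otherwise take estimates that satisfy (\ref{eq:def}). For every $\eta\in\cG$,
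\[ \sum_{m=n}^{2n-1}\{R_{m+\Delta}(\hat\beta,\eta)-R^*_{m+\Delta}(\eta)\}\le\sum_{m=n}^{2n-1}\{R^*_m(\eta)-R^*_{m+\Delta}(\eta)\}\le\Delta R^*_n(\eta)\le\frac{C\Delta p}n. \]
By Theorem~\ref{thm:risk}(b), the average of the left side under $\Pi$ is at least $c\min\{p,\sqrt{n/p}\}$. Hence $\Delta\ge c\min\{n,(n/p)^{3/2}\}$.

Finally, if $p/n^{1/3}$ is bounded along a subsequence, this bound keeps $\Delta^+(\cG)/n$ away from zero along that subsequence. This is the necessity in Theorem~\ref{thm:threshold}.
\end{proof}

\heading{References}
\small
\begin{description}

\item[] Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborov\'a, L. (2019) Optimal errors and phase transitions in high-dimensional generalized linear models. Proc. Natl. Acad. Sci. USA, 116, 5451-5460.

\item[] Bellec, P. C. (2022) Observable adjustments in single-index models for regularized M-estimators. arXiv:2204.06990.

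\item[] Bickel, P. J. (1982) On adaptive estimation. Ann. Statist., 10, 647-671.

\item[] Dalalyan, A. S., Golubev, G. K. and Tsybakov, A. B. (2006) Penalized maximum likelihood and semiparametric second-order efficiency. Ann. Statist., 34, 169-201.

\item[] Eaton, M. L. (1986) A characterization of spherical distributions. J. Mult. Anal., 20, 272-276.

\item[] Ghosal, S. and van der Vaart, A. W. (2001) Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. Ann. Statist., 29, 1233-1263.

\item[] Gupta, S., Lee, J. C. H., Price, E. and Valiant, P. (2022) Finite-sample maximum likelihood estimation of location. Advances in Neural Information Processing Systems, 35.

\item[] H\"ardle, W. and Tsybakov, A. B. (1993) How sensitive are average derivatives? J. Econometrics, 58, 31-48.

\item[] Hodges, J. L. and Lehmann, E. L. (1970) Deficiency. Ann. Math. Statist., 41, 783-801.

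\item[] Klaassen, C. A. J. (1979) Nonuniformity of the convergence of location estimators. Proc. Second Prague Symp. on Asymptotic Statistics. North-Holland.

\item[] Li, K. C. and Duan, N. (1989) Regression analysis under link violation. Ann. Statist., 17, 1009-1052.

\item[] Ma, Y. and Zhu, L. (2013) Efficient estimation in sufficient dimension reduction. Ann. Statist., 41, 250-268.

\item[] Mammen, E. and Park, B. U. (1997) Optimal smoothing in adaptive location estimation. J. Statist. Plann. Inference, 58, 333-348.

\item[] Ritov, Y. and Bickel, P. J. (1990) Achieving information bounds in non and semiparametric models. Ann. Statist., 18, 925-938.

\item[] Sawaya, K., Uematsu, Y. and Imaizumi, M. (2024) High-dimensional single-index models: link estimation and marginal inference. arXiv:2404.17812.

\item[] Shao, Y., Cook, R. D. and Weisberg, S. (2010) The linearity condition and adaptive estimation in single-index regressions. arXiv:1001.4802.

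\item[] Stein, C. (1956) Efficient nonparametric testing and estimation. Proc. Third Berkeley Symp. Math. Statist. Prob., 1, 187-195.

\item[] Vershynin, R. (2018) High-Dimensional Probability. Cambridge University Press.

\item[] Xu, J., Jia, Y., Chen, Y. and Chen, X. (2026) Finite-smoothing efficiency and inference in single-index models. arXiv:2611.22384.

\item[] Yang, Y. and Barron, A. (1999) Information-theoretic determination of minimax rates of convergence. Ann. Statist., 27, 1564-1599.

\end{description}

\end{document}
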